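\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dc}{\mathcal{D}'}
\newcommand{\ts}{\theta^*}
\newcommand{\tc}{\theta^\circ}
\newcommand{\bt}{\bar\theta}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fairness Uncertainty Quantification with a Small Constraint Set:\\
How certain can you ever be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Mohapatra \cite{RM} construct a Confidence Interval (CI) for the Disparate
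Mistreatment (DM) of a linear classifier trained by Stochastic Gradient Descent (SGD). The
loss is learned from a stream of $n$ samples, while the fairness penalty is computed on a
small fixed set of $m$ samples. We determine how large $m$ must be. With step sizes $k^{-a}$
and $m$ polynomially larger than $n^{a/2}$, the averaged iterate has a random bias of exact
order $n^{-a/4}m^{-1/2}$, whose limit law we find. In this range the online bootstrap is
valid if and only if $m\gg n^{1-a/2}$. Below the threshold its CI misses even the DM of the
trained model, with probability tending to one. Halving the step size of the replicates
restores consistency for run-to-run variation whenever $m\gg\sqrt n\log n$. We then prove a
limit for all methods. In an explicit $d$-dimensional model, every CI for the DM of the
penalized optimum that is uniformly valid given the small set has worst-case length at least
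of order $d\log(m/d)/m$, however long the stream is. This order is sharp, including the
logarithm.
\end{abstract}

\section{Introduction}
A classifier trained by a stochastic algorithm is random, so a report of its fairness should
come with error bars. Roy and Mohapatra \cite{RM} obtain such error bars from a Central Limit
Theorem (CLT) and an online bootstrap. Their framework uses two sources of data. Accuracy is
learned from a long stream, and fairness is enforced through a small dataset $\Dc$ that is
reused at every step. All their guarantees treat $\Dc$ as fixed, and its size does not appear
in them. They suggest that a longer stream always buys a shorter CI.

For DM there is reason to doubt this. Each negatively labelled point of $\Dc$ puts a kink in
the objective. With $m$ such points, the kinks lie about $1/m$ apart. After $n$ steps of size
$k^{-a}$, the SGD iterate still moves over distances of order $n^{-a/2}$. It can therefore be
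crossing many kinks when training stops, and a limit with $m$ fixed does not see them. This
leads to our question.
\begin{quote}
\textit{How large must the constraint set be for a stream of $n$ samples to give a valid CI
of length $n^{-1/2}$ for DM?}
\end{quote}

\textbf{Problem Setup} We keep the penalized objective, the averaged SGD and the multiplier
bootstrap of \cite{RM}, and let $m$ grow with $n$. We work under favorable conditions. The
population objective is strongly convex, and the DM of any given classifier can be evaluated
exactly. Hence the limits we find are not caused by distant local minima or by a small test
set.

\textbf{Our Contributions} We find the exact threshold for the procedure of \cite{RM}, a
modification that goes below it, and a lower bound for every procedure.
\begin{enumerate}[label=(\alph*)]
\item We expand the averaged iterate into the usual noise term and an explicit bias that
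depends only on $\Dc$. The bias has order $n^{-a/4}m^{-1/2}$ and a Gaussian limit
(Theorem~\ref{th:exp}).
\item For $m$ polynomially larger than $n^{a/2}$, the online bootstrap is valid exactly when
$m\gg n^{1-a/2}$, and we compute its coverage at the threshold. For the value $a=0.501$ used
in \cite{RM}, the threshold is about $n^{3/4}$. Replicates with half the step size estimate
run-to-run variation correctly whenever $m\gg\sqrt n\log n$ (Theorem~\ref{th:boot}).
\item In an explicit model, the shortest uniformly valid CI for the DM of the penalized
optimum has length of order $d\log(m/d)/m$ for all large $n$. In fixed dimension its order is
$n^{-1/2}+(\log m)/m$ for every $n$ (Theorem~\ref{th:floor}).
\end{enumerate}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:not} fixes notation.
Sections~\ref{sec:asy}, \ref{sec:boot} and~\ref{sec:floor} contain the three theorems, and
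Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
\textbf{Uncertainty quantification in optimization:} The CLT for averaged SGD is due to
\cite{PJ} and the online bootstrap to \cite{FXY}. For nonsmooth problems with an active
manifold, \cite{DDJ} proves a CLT and \cite{JRB} estimates its covariance online. Nonconvex
objectives are treated in \cite{ZKL}, and the step-size bias of nonsmooth stochastic
approximation in \cite{ZHCX}. These works study one fixed problem. Here the number of kinks
crossed by the iterates tends to infinity.

\textbf{Uncertainty quantification in fairness:} The penalty comes from the DM constraint of
\cite{ZVGG}. We refer throughout to the arXiv version of \cite{RM}. The closest later work
that we know is \cite{SXKJ}. It learns a convex quadratic penalty for demographic parity from
the stream itself, and finds an enlarged covariance at rate $n^{-1/2}$. That penalty has no
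kinks.

\textbf{Nonsmooth empirical objectives:} For convex losses, \cite{CFTZ} bounds subgradient
increments and deduces strong convexity at distances above $d\log m/m$, a scale shown there
to be necessary up to a logarithm. Our Lemma~\ref{lm:inc} is a bound of this known type; see
also \cite{MM}. Spurious empirical minima near population saddles are constructed in
\cite{WDJ}. We construct distinct \emph{global} minima under a strongly convex population
objective, at the largest possible distance including the logarithm, and deduce a lower bound
for all inference methods.

\textbf{Borrowed ideas:} The view that SGD smooths its objective appears in \cite{KLY}. The
scale $\sqrt{h/m}$ for smoothing at bandwidth $h$ is familiar from sample quantiles
\cite{Kiefer,Falk}. We use Poisson equations in the spirit of \cite{BMP}, the characteristic
function form of Stein's method \cite{Tik}, and Frieze's idea of amplifying a weak second
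moment bound by concentration \cite{Frieze}.

\section{Notations and Problem}\label{sec:not}
A sample has features $x\in\R^d$, a sensitive attribute $z\in\{0,1\}$ and a label
$y\in\{-1,1\}$. Let $\rho_z$ be the density of $x$ given $z$ and $y=-1$, with expectation
$\E_z$. We write $\chi_\theta(x)=\one(x^\top\theta>0)$, $x[1]$ for the first coordinate of
$x$, and $\Phi$ for the standard normal distribution function. Norms are Euclidean or
operator norms. The loss is $L(\theta;W)$ with $W=(x,y)$, and $l(\theta)=\E L(\theta;W)$.

\begin{definition}[Disparate Mistreatment]
The DM of $\theta$ is the gap in false positive rates,
$\phi(\theta)=|\E_0\chi_\theta-\E_1\chi_\theta|$.
\end{definition}

Let $(x_i,z_i)_{i\le m}$ be the negatively labelled samples of $\Dc$, where $m\ge d$. Let
$\bar z$ be the mean of $z$ over $\Dc$, and put $w_i=z_i-\bar z$. Nothing else in $\Dc$ is
used, so we identify $\Dc$ with these data. For a weight $R>0$, the objective of \cite{RM} is
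\begin{equation}\label{eq:obj}
F_m(\theta)=l(\theta)+Rg_m(\theta)^2,\qquad
g_m(\theta)=\frac1m\sum_{i=1}^m w_i(x_i^\top\theta)_+ .
\end{equation}
Let $\ts$ be a measurably chosen global minimizer of $F_m$. Put
\[
G_m(\theta)=\frac1m\sum_{i=1}^m w_ix_i\chi_\theta(x_i),\qquad
\nabla F_m:=\nabla l+2Rg_mG_m,\qquad \eps=\frac{d\log(em/d)}{m}.
\]
Along any segment, $g_m$ and $F_m$ are the integrals of the fields $G_m$ and $\nabla F_m$.

\begin{definition}[Run and temperature]
Fix $a\in(1/2,1)$. A run with scale $\eta>0$ starts at a fixed point, uses the step sizes
$\eta_k=\eta k^{-a}$, and computes
\begin{equation}\label{eq:run}
\theta_k=\theta_{k-1}-\eta_kV_k\big(\nabla L(\theta_{k-1};W_k)
+2Rg_m(\theta_{k-1})G_m(\theta_{k-1})\big),\qquad
\bt_n=\frac1n\sum_{k=1}^n\theta_k .
\end{equation}
The multipliers $V_k$ are iid and independent of the data, with mean $1$ and finite fourth
moment. The temperature of the run is $\tau=\eta\,\E V_1^2$.
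\end{definition}
The \emph{training run} has $\eta=1$ and $V_k=1$, so its temperature is $1$.

\section{Asymptotics with a Growing Constraint Set}\label{sec:asy}
\begin{assumption}\label{as:set}
The $z_i$ and $\bar z$ are deterministic. The $x_i\sim\rho_{z_i}$ are independent of each
other and of the stream. Each $\rho_z$ is at most $K$ times the density of $N(0,s_0^2I)$. For
constants $\pi_0,\pi_1,q\in(0,1)$ and $z=0,1$,
\[
\big|\#\{i:z_i=z\}/m-\pi_z\big|+|\bar z-q|\le K\sqrt\eps .
\]
\end{assumption}
An iid set $\Dc$ meets the last condition with probability tending to one, so it is covered
by conditioning on its labels and attributes. Define
\[
g(\theta)=\sum_z\pi_z(z-q)\E_z(x^\top\theta)_+,\qquad F=l+Rg^2,\qquad \nu=G_m-\E G_m .
\]
\begin{assumption}\label{as:cvx}
The function $l$ is continuously differentiable and strongly convex. The population objective
$F$ is $\mu$-strongly convex, with minimizer $\tc$.
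\end{assumption}
\begin{assumption}\label{as:smooth}
We have $\tc\ne0$, $\nabla l$ is Lipschitz, and $\nabla^2l$ is Lipschitz near $\tc$. Each
$\rho_z$ is positive and $C^2$, with first and second derivatives bounded by
$Ce^{-c\norm x^2}$.
\end{assumption}
\begin{assumption}\label{as:noise}
The $W_k$ are iid, $\E\nabla L(\theta;W)=\nabla l(\theta)$, and
\[
\E\norm{\nabla L(\theta;W)-\nabla L(\tc;W)}^2\le C\norm{\theta-\tc}^2 .
\]
The noise $\xi_k=\nabla L(\tc;W_k)-\nabla l(\tc)$ has a finite fourth moment and covariance
$\Sigma\succ0$.
\end{assumption}
\begin{assumption}\label{as:nondeg}
We have $\lambda:=2Rg(\tc)\ne0$, $\phi(\tc)>0$ and $\nabla\phi(\tc)\ne0$.
\end{assumption}
Under these assumptions $g$ is $C^3$ and $\phi$ is $C^1$ near $\tc$. To see this, rotate the
half-space $\{x^\top\theta>0\}$ to a fixed one and differentiate under the integral.
Assumption~\ref{as:nondeg} says that the penalty is active and the delta method applies.
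Section~\ref{sec:floor} gives a model satisfying all five assumptions.

In this section and the next, the distribution and $d$ are fixed, $n\to\infty$, and for some
$\delta>0$,
\begin{equation}\label{eq:regime}
n^{a/2+\delta}\le m\le n^{1/\delta}.
\end{equation}
Put $h=n^{-a/2}$ and $H=\nabla^2F(\tc)$. Let $S\succ0$ solve $HS+SH=\Sigma$, and let
$Z\sim N(0,S)$. Define
\begin{align*}
\bias_n(\tau)&=\frac\lambda n\sum_{k=1}^n
 \E_Z\Big[\nu\big(\ts+\sqrt{\tau k^{-a}}\,Z\big)-\nu(\ts)\Big],\\
\Omega&=\frac{\lambda^2}{\norm{\tc}}\sum_z\pi_z(z-q)^2
 \int_{x\perp\tc}xx^\top\sqrt{x^\top Sx}\;\rho_z(x)\,dx,\\
\Gamma(\tau,\tau')&=\frac1{\sqrt{2\pi}}\int_0^1\!\!\int_0^1
 \Big(\sqrt{\tau s^{-a}}+\sqrt{\tau't^{-a}}-\sqrt{\tau s^{-a}+\tau't^{-a}}\Big)\,ds\,dt .
\end{align*}
The integral in $\Omega$ is with respect to Lebesgue measure on the decision boundary. The
vector $\bias_n(\tau)$ is random only through $\Dc$.

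\begin{theorem}\label{th:exp}
Suppose Assumptions~\ref{as:set}--\ref{as:nondeg} and \eqref{eq:regime} hold.
\begin{enumerate}
\item Every run with temperature $\tau$ satisfies
\[
H(\bt_n-\ts)=-\frac1n\sum_{k=1}^nV_k\xi_k-\bias_n(\tau)
+O_P\Big(\frac{\log m}m\Big)+o_P(n^{-1/2}).
\]
\item Jointly for finitely many $\tau$, $n^{a/4}m^{1/2}\,\bias_n(\tau)$ converges in
distribution to a centered Gaussian vector $Y_\tau$, with
$\E Y_\tau Y_{\tau'}^\top=\Gamma(\tau,\tau')\,\Omega$.
\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{ap:exp} and~\ref{ap:clt}.

\begin{remark}
The bias and the noise have the same order when $m\asymp n^{1-a/2}$. For larger $m$ the
training run obeys a CLT with covariance $H^{-1}\Sigma H^{-1}$. This differs from the matrix
stated for fixed $m$ in \cite[Theorem 4.2]{RM}: in our regime the penalty contributes to the
curvature and adds no noise.
\end{remark}

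\section{Methodology: Online CI Estimation}\label{sec:boot}
Algorithm~\ref{alg:boot} is the online bootstrap with a free scale $\eta$ for the replicates.
The procedure of \cite{RM,FXY} has $\eta=1$. The DM update printed in \cite[Algorithm 2]{RM}
leaves out the penalty gradient. We include it, because the analysis there applies \cite{FXY}
to the penalized objective.

\begin{algorithm}[h]
\caption{Online bootstrap with replicate scale $\eta$}\label{alg:boot}
\begin{algorithmic}[1]
\STATE Compute the training run $\bt_n$ on the stream $W_1,\dots,W_n$.
\STATE For $b=1,\dots,B$, compute $\bt_n^b$ by \eqref{eq:run} on the same stream, with scale
$\eta$ and independent multipliers of variance $1$.
\STATE Output the interval $\mathcal I$ between the empirical $\alpha/2$ and $1-\alpha/2$
quantiles of $\{\phi(\bt_n^b)\}_{b\le B}$.
\end{algorithmic}
\end{algorithm}

Let $v=H^{-1}\nabla\phi(\tc)$, $\sigma^2=v^\top\Sigma v$ and $\omega^2=v^\top\Omega v$. Let
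$\bt_n'$ be a training run on an independent stream with the same $\Dc$. We call the
bootstrap \emph{consistent} if the law of $\sqrt n(\phi(\bt_n^b)-\phi(\bt_n))$, given $\Dc$
and the stream, converges weakly in probability to $N(0,\sigma^2)$.

\begin{theorem}\label{th:boot}
Under the conditions of Theorem~\ref{th:exp}, suppose $n^{1-a/2}/m\to\kappa\in[0,\infty]$.
Then $\sigma$, $\omega$ and all $\Gamma(\tau,\tau)$ are positive, and the following hold.
\begin{enumerate}
\item For every $\eta>0$,
\[
\lim_{B\to\infty}\lim_{n\to\infty}P\big(\phi(\ts)\in\mathcal I\big)
=2\Phi\left(\frac{\Phi^{-1}(1-\alpha/2)}
{\sqrt{1+\kappa\,\Gamma(2\eta,2\eta)\,\omega^2/\sigma^2}}\right)-1 .
\]
This equals $1-\alpha$ exactly when $\kappa=0$, and it equals $0$ when $\kappa=\infty$.
\item Let $\eta\ne1/2$. The bootstrap is consistent if and only if $\kappa=0$. If
$\kappa=\infty$, then for each $B$ the probability that $\mathcal I$ contains any of
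$\phi(\ts)$, $\phi(\bt_n)$ and $\phi(\bt_n')$ tends to $0$.
\item Let $\eta=1/2$ and $m/(\sqrt n\log n)\to\infty$. Then the bootstrap is consistent, for
every $\kappa$. Its limit is the run-to-run law, in the sense that
$\sqrt{n/2}\,(\phi(\bt_n)-\phi(\bt_n'))\overset d\to N(0,\sigma^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}[On the half step]
Multipliers of variance $1$ double the variance of the gradient noise. With $\eta=1$ the
replicates therefore smooth the kinks over a wider window than the training run does, and
they gather around a different point. Halving their step size equalizes the temperatures at
no computational cost. It does not remove the common bias, which is why part 1 holds for
every $\eta$.
\end{remark}

\textbf{Proof Outline:} Up to a small error, the increments of $\nu$ are $1/2$-H\"older with
constant of order $\sqrt\eps$. A Poisson equation for an Ornstein--Uhlenbeck process shows
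that averages of such functions along a run are close to Gaussian averages. This gives the
expansion. The bias is a sum over $\Dc$ evaluated at $\ts$. Since $\ts$ depends on $\Dc$ and
may fluctuate by much more than $h$, we cannot replace it by $\tc$. We round it to a randomly
shifted grid. The rounded point rarely depends on any one sample, which is enough for Stein's
method. Theorem~\ref{th:boot} then follows by the delta method (Appendix~\ref{ap:boot}).

\section{Results for Arbitrary Methods}\label{sec:floor}
As $a\to1$, the threshold of Theorem~\ref{th:boot} approaches $\sqrt n$. We now show that a
uniformly valid CI for $\phi(\ts)$ of length $O(n^{-1/2})$ needs $m\gtrsim\sqrt n\log n$,
whatever the algorithm.

\subsection{Synthetic Model}
Let $y$ and $z$ be independent and uniform. With $\varphi$ the density of $N(0,I_d)$, the
negative class has
\[
\rho_1(x)=\varphi(x)\big(\tfrac12+\Phi(x[1])\big),\qquad
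\rho_0(x)=\varphi(x)\big(\tfrac32-\Phi(x[1])\big).
\]
The positive class has $x\sim N(\beta,M-\beta\beta^\top)$, where
$M=\mathrm{diag}(2,D,\dots,D)$ and $D\ge2$ is a constant. The unit vector $\beta$ is the only
unknown. We use the regularized squared loss
$L(\theta;W)=(y-x^\top\theta)^2+\norm\theta^2/2$. With $A=M+2I$,
\begin{equation}\label{eq:model}
l(\theta)=1-\beta^\top\theta+\tfrac12\theta^\top A\theta,\qquad
g(\theta)=\frac{\theta[1]}{8\sqrt\pi},\qquad
\phi(\theta)=\frac1\pi\arcsin\frac{|\theta[1]|}{\sqrt2\norm\theta}.
\end{equation}
The formula for $g$ uses that $\rho_1-\rho_0$ is odd, and the formula for $\phi$ follows from
the bivariate normal orthant probability. We take $\Dc$ as in Assumption~\ref{as:set}, with
$\pi_z=q=1/2$, $K=2$ and $s_0=1$. Its law does not depend on $\beta$. The population
objective is a quadratic with Hessian at least $4I$, and all five assumptions hold when
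$0<|\beta[1]|<1$.

\subsection{The Shortest Valid CI}
Fix $\Dc$, and let $\mathcal U$ be the set of unit vectors $\beta$ for which $F_m$ has a
unique global minimizer $\ts(\beta)$. Consider any interval $\mathcal I$ computed from $\Dc$
and $n$ stream samples, with no limit on time, memory or randomization. Call it \emph{valid}
if $P_\beta(\phi(\ts(\beta))\in\mathcal I\mid\Dc)\ge1-\alpha$ for all $\beta\in\mathcal U$.
Define
\[
\mathrm{Len}_n(\Dc)=\inf_{\mathcal I\text{ valid}}\ \sup_{\beta\in\mathcal U}
\E_\beta\big[\,\mathrm{length}(\mathcal I)\mid\Dc\big].
\]

\begin{theorem}\label{th:floor}
For every $R>0$ and $\alpha\in(0,1/2)$ there are constants $D,c,C>0$, depending only on $R$
and $\alpha$, with the following property. If $d\ge2$ and $m\ge Cd$, then with probability at
least $1-C(d/m)^{cd}$ over $\Dc$, for all $n\ge1$,
\[
c\left(\frac1{\sqrt n}+\frac{d\log(m/d)}m\right)\le\mathrm{Len}_n(\Dc)
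\le C\left(\sqrt{\frac dn}+\frac{d\log(m/d)}m\right).
\]
\end{theorem}
The bounds match for all $n$ when $d$ is fixed, and for all $d$ when $n\ge d/\eps^2$.

\begin{remark}[On convexity]
The DM analysis in \cite{RM} takes \eqref{eq:obj} to be strongly convex. Our proof shows
that, for every $R>0$, this objective is nonconvex with high probability in the model above,
although its population version is a strongly convex quadratic.
\end{remark}

\begin{remark}[On scope]
As in \cite{RM}, the target is the optimum defined by $\Dc$, and coverage is conditional on
$\Dc$. The theorem concerns guarantees that are uniform in $\beta$. The hard values of
$\beta$ depend on $\Dc$ and $n$, so it does not rule out pointwise asymptotic statements.
\end{remark}

\textbf{Proof Outline:} Among $e^{cm\eps}$ candidate decision boundaries, some boundary
passes unusually close to order $m\eps$ points of group $0$. Their kinks are all concave, and
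together they outweigh the curvature of the loss over a distance of order $\eps$. For a
suitable $\beta$ the objective then has two global minimizers whose DM differs by order
$\eps$. Arbitrarily small changes of $\beta$ select either one. See Appendix~\ref{ap:floor}.

\section{Discussion and Future Work}\label{sec:disc}
The size of the constraint set limits what a long stream can certify about DM. The online
bootstrap has the threshold $n^{1-a/2}$. Its half-step version describes run-to-run variation
down to $m\gg\sqrt n\log n$. For $m\ll\sqrt n\log n$, no method gives a uniformly valid CI of
length $O(n^{-1/2})$ for the DM of the penalized optimum.

Three questions remain. We have not analyzed SGD for $m\lesssim n^{a/2}$, where the iterates
resolve individual kinks. We do not know whether the half-step bootstrap stays consistent
below $\sqrt n\log n$; Theorem~\ref{th:floor} concerns a different target and does not forbid
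it. Finally, the bounds of Theorem~\ref{th:floor} differ by up to a factor $\sqrt d$ when the
stream is short.

\begin{thebibliography}{99}\small
\bibitem{AS} N. Alon and J. Spencer. \emph{The Probabilistic Method}, 3rd ed. Wiley, 2008.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and
Stochastic Approximations}. Springer, 1990.
\bibitem{CFTZ} X. Chen, O. Fu, J. Tu and Y. Zhang. Subgradient methods for nonsmooth sample
average approximation. arXiv:2611.02534, 2026.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in
nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
\bibitem{Falk} M. Falk. Relative deficiency of kernel type estimators of quantiles.
\emph{Ann. Statist.} 12, 1984.
\bibitem{FXY} Y. Fang, J. Xu and L. Yang. Online bootstrap confidence intervals for the
stochastic gradient descent estimator. \emph{JMLR} 19, 2018.
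\bibitem{Frieze} A. Frieze. On the independence number of random graphs.
\emph{Discrete Math.} 81, 1990.
\bibitem{HL} J.-B. Hiriart-Urruty and C. Lemar\'echal. \emph{Convex Analysis and Minimization
Algorithms II}. Springer, 1993.
\bibitem{JRB} L. Jiang, A. Roy, K. Balasubramanian, D. Davis, D. Drusvyatskiy and S. Na.
Online covariance estimation in nonsmooth stochastic approximation. arXiv:2502.05305, 2025.
\bibitem{Kiefer} J. Kiefer. On Bahadur's representation of sample quantiles.
\emph{Ann. Math. Statist.} 38, 1967.
\bibitem{KLY} R. Kleinberg, Y. Li and Y. Yuan. An alternative view: When does SGD escape
local minima? \emph{ICML}, 2018.
\bibitem{MM} N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with
optimal number of measurements for 1-bit compressed sensing. \emph{FOCS}, 2022.
\bibitem{PJ} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by
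averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{RM} A. Roy and P. Mohapatra. Fairness uncertainty quantification: How certain are
you that the model is fair? arXiv:2304.13950, 2023.
\bibitem{SXKJ} E. Shi, J. Xie, L. Kong and B. Jiang. Online augmented plug-in inference for
multi-group fair prediction. arXiv:2610.29099, 2026.
\bibitem{Tik} A. Tikhomirov. On the convergence rate in the central limit theorem for weakly
dependent random variables. \emph{Theory Probab. Appl.} 25, 1980.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical
Processes}. Springer, 1996.
\bibitem{WDJ} P. Wang, M. D\'iaz and L. Jiang. Benign population landscapes do not transfer
to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
\bibitem{ZVGG} M. B. Zafar, I. Valera, M. Gomez-Rodriguez and K. Gummadi. Fairness
constraints: A flexible approach for fair classification. \emph{JMLR} 20, 2019.
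\bibitem{ZHCX} Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state
convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem{ZKL} Y. Zhong, T. Kuffner and S. Lahiri. Online bootstrap inference with nonconvex
stochastic gradient descent estimator. arXiv:2306.02205, 2023.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Two Lemmas on the Penalty}
This subsection uses only Assumptions~\ref{as:set} and~\ref{as:cvx}. Its constants depend
only on $K,s_0,R,\mu$, and in particular not on $d$. Note that $\eps\le1$ and
$m\eps\ge\log(em)$.

For a unit vector $u$, $\theta'\ne0$, $t>0$ and integers $p\ge0$,
\begin{equation}\label{eq:mom}
\E_z|x^\top u|^p|\chi_\theta-\chi_{\theta'}|\le
C^{p+1}p!\,\frac{\norm{\theta-\theta'}}{\norm{\theta'}},\qquad
\E_z|x^\top u|^p\one\big(|x^\top\theta'|\le t\norm{\theta'}\big)\le C^{p+1}p!\,t .
\end{equation}
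It suffices to check these for a Gaussian $x$. The event $\chi_\theta\ne\chi_{\theta'}$
depends only on the angle of $x$ in the plane of $\theta$ and $\theta'$. That angle is
uniform, and independent of the radius in the plane and of the remaining coordinates. For the
second bound, split $x$ into its components along and orthogonal to $\theta'$.

\begin{lemma}\label{lm:inc}
There is an event $\mathcal E$, determined by $\Dc$ and of probability at least
$1-e^{-10m\eps}$, on which for all $\theta$ and all $\theta'\ne0$,
\[
\norm{G_m(\theta)}\le C,\qquad\norm{\nu(\theta)}\le C\sqrt\eps,\qquad
\norm{\nu(\theta)-\nu(\theta')}\le
C\Big(\sqrt{\eps\norm{\theta-\theta'}/\norm{\theta'}}+\eps\Big).
\]
\end{lemma}
\begin{proof}
An $m\times d$ standard Gaussian matrix has norm above $\sqrt m+\sqrt d+t$ with probability
at most $e^{-t^2/2}$. The joint density of the $x_i$ is at most $K^m$ times a Gaussian
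density. Hence $\norm{m^{-1}\sum_ix_ix_i^\top}\le C$ outside probability $e^{-11m}$, which
gives the first bound.

Since $\nu$ is invariant under positive scaling and $\nu(0)=0$, it is enough to treat unit
vectors. Let $\mathcal N$ be an $\eps^2$-net and $\mathcal V$ a $\frac12$-net of the unit
sphere, both of size at most $e^{Cm\eps}$. Use \eqref{eq:mom}, Bernstein's inequality and a
union bound. Outside probability $e^{-11m\eps}$, all $\theta,\theta'\in\mathcal N$ and
$u\in\mathcal V$ satisfy
\begin{gather*}
|u^\top\nu(\theta)|\le C\sqrt\eps,\qquad
|u^\top(\nu(\theta)-\nu(\theta'))|\le C\big(\sqrt{\eps\norm{\theta-\theta'}}+\eps\big),\\
\frac1m\sum_i|x_i^\top u|\,\one(|x_i^\top\theta|\le\eps)\le C\eps .
\end{gather*}
If a unit vector $\vartheta$ is within $\eps^2$ of $\theta\in\mathcal N$, then
\[
|\chi_\vartheta(x)-\chi_\theta(x)|\le\one(|x^\top\theta|\le\eps)
+|x^\top(\vartheta-\theta)|/\eps .
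\]
Cauchy--Schwarz and the operator norm bound give
$\norm{G_m(\vartheta)-G_m(\theta)}\le C\eps$. The same holds for $\E G_m$ by \eqref{eq:mom}.
So the bounds extend from the net to the sphere.
\end{proof}

\begin{lemma}\label{lm:field}
Let $\Psi=\nabla F_m-\nabla F=2R(g_mG_m-g\nabla g)$, and let $\eps$ be below a small
constant. On $\mathcal E$, for all $\theta,\theta'$ and every global minimizer $\ts$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\Psi(\theta)-\Psi(\theta')-2Rg_m(\theta')(\nu(\theta)-\nu(\theta'))}
\le C\sqrt\eps\,\norm{\theta-\theta'}$;
\item $\norm{\Psi(\theta)-\Psi(\theta')}\le\frac\mu2\norm{\theta-\theta'}
+C\eps\norm{\theta'}$;
\item $\norm{\nabla F_m(\ts)}\le C\eps\norm{\ts}$ and
$\norm{\ts-\tc}\le C\sqrt\eps\,\norm{\tc}$;
\item $\langle\nabla F_m(\theta),\theta-\ts\rangle\ge\frac\mu2\norm{\theta-\ts}^2
-C\eps\norm{\ts}\norm{\theta-\ts}$.
\end{enumerate}
\end{lemma}
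\begin{proof}
Set $\nabla g(0)=0$, $r=\norm{\theta-\theta'}$ and $\tilde\nu=G_m-\nabla g$. By
Assumption~\ref{as:set} and Lemma~\ref{lm:inc}, $\norm{\tilde\nu}\le C\sqrt\eps$. Thus $g_m$
is $C$-Lipschitz, $g_m-g$ is $C\sqrt\eps$-Lipschitz, and both vanish at $0$. We have
\[
\Psi/(2R)=g_m\tilde\nu+(g_m-g)\nabla g .
\]
This gives $\norm{\Psi(\theta)}\le C\sqrt\eps\norm\theta$, which is (a) for $\theta'=0$. For
$\theta'\ne0$, \eqref{eq:mom} bounds the increment of $\nabla g$ by $Cr/\norm{\theta'}$, and
the increment of $\tilde\nu-\nu=\E G_m-\nabla g$ by $C\sqrt\eps\,r/\norm{\theta'}$. Taking
increments in the two products proves (a).

By (a) and Lemma~\ref{lm:inc}, the left side of (b) is at most
$C(\sqrt\eps\,r+\sqrt{\eps r\norm{\theta'}}+\eps\norm{\theta'})$. Young's inequality gives
(b).

For a unit vector $u$ and $t\downarrow0$, minimality and (b) give
\[
0\le\frac1t\int_0^tu^\top\nabla F_m(\ts+su)\,ds
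\le u^\top\nabla F_m(\ts)+C\eps\norm{\ts}+o(1).
\]
This is the first claim of (c). The second follows from
$\mu\norm{\ts-\tc}\le\norm{\nabla F(\ts)}\le C\sqrt\eps\norm{\ts}$. Strong convexity of $F$,
(b) and (c) give (d).
\end{proof}
The bound on the increments of $\nabla g$ also shows that $g\nabla g$ is $C$-Lipschitz.

\subsection{Proof of Theorem~\ref{th:exp}, Part 1}\label{ap:exp}
Constants may now depend on $d$, the distribution and the parameters of the run, but not on
$m$, $n$ or $\Dc$. By \eqref{eq:regime},
\begin{equation}\label{eq:scales}
\eps\asymp\frac{\log m}m,\qquad mh\ge n^\delta,\qquad\eps=o(h),\qquad
\eps=o\big(\sqrt{h/m}\big),\qquad h\log m\to0 .
\end{equation}
Also $h^2=o(n^{-1/2})$. In this subsection we fix $\Dc$ in $\mathcal E$, and expectations are
conditional on it. Put $t_k=\tau k^{-a}$, a constant multiple of $\eta_k$.

\textbf{Linearization.} The field $\nabla F$ is Lipschitz, and its derivative is Lipschitz
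near $\tc$. So $\nabla F(\theta)=H(\theta-\tc)+O(\norm{\theta-\tc}^2)$ for all $\theta$. By
Lemma~\ref{lm:field}(c), $2Rg_m(\ts)=\lambda+O(\sqrt\eps)$. Let
$\psi(u)=\nu(\ts+u)-\nu(\ts)$. The two lemmas give, for all $u$,
\begin{equation}\label{eq:lin}
\nabla F_m(\ts+u)=Hu+\lambda\psi(u)+O(\norm u^2+\eps),\qquad
\norm{\nabla F_m(\ts+u)}\le C(\norm u+\eps).
\end{equation}
With $\Delta_k=\theta_k-\ts$, the recursion is
\begin{equation}\label{eq:rec}
\Delta_k=\Delta_{k-1}-\eta_k\big(\nabla F_m(\theta_{k-1})+V_k\xi_k+\zeta_k\big),
\end{equation}
where
\[
\zeta_k=(V_k-1)\nabla F_m(\theta_{k-1})
+V_k\big(\nabla L(\theta_{k-1};W_k)-\nabla l(\theta_{k-1})-\xi_k\big).
\]
This is a martingale difference with conditional second moment at most
$C(\norm{\Delta_{k-1}}^2+\eps)$. For $k\le n$ we have $\eps^2\le C\eta_k$, so
Lemma~\ref{lm:field}(d) gives
\[
\E\norm{\Delta_k}^2\le(1-c\eta_k+C\eta_k^2)\,\E\norm{\Delta_{k-1}}^2+C\eta_k^2 .
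\]
Since $\eta_{k-1}/\eta_k=1+o(\eta_k)$, induction gives the first bound below. The others
follow from it, using \eqref{eq:lin} and Lemma~\ref{lm:inc} for
$r_k:=\nabla F_m(\theta_{k-1})-H\Delta_{k-1}$:
\begin{equation}\label{eq:bounds}
\E\norm{\Delta_k}^2\le Ct_k,\qquad\E\norm{\zeta_k}^2\le C(t_k+\eps),\qquad
\E\norm{r_k}\le C\big(t_k+\eps^{1/2}t_k^{1/4}\big).
\end{equation}

\begin{lemma}\label{lm:erg}
If $f:\R^d\to\R$ satisfies $|f(u)-f(u')|\le\norm{u-u'}^{1/2}$, then
\[
\E\Big|\frac1n\sum_{k=1}^n\big(f(\Delta_{k-1})-\E_Zf(\sqrt{t_k}Z)\big)\Big|
\le C\big(\sqrt\eps+h+(nh)^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
For $0<t\le\tau$ consider the Ornstein--Uhlenbeck generator
$\mathcal L_t=-(Hu)^\top\nabla+\frac t2\mathrm{tr}(\Sigma\nabla^2)$. Its semigroup is
\[
P^t_sf(u)=\E f\big(e^{-sH}u+N(0,tS_s)\big),\qquad
S_s=\int_0^se^{-rH}\Sigma e^{-rH}\,dr .
\]
The eigenvalues of $S_s$ have order $s\wedge1$, and $S_\infty=S$. Derivatives of a Gaussian
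density integrate to zero, so the H\"older condition gives, for $p=1,2,3$,
\[
\norm{\nabla^pP_s^tf}_\infty\le Ce^{-\mu s}\big(t(s\wedge1)\big)^{1/4-p/2},\qquad
\norm{\partial_t\nabla P_s^tf}_\infty\le Ct^{-1}e^{-\mu s}\big(t(s\wedge1)\big)^{-1/4}.
\]
The second bound uses the heat equation. Define
$\Lambda_t(u)=\int_t^\infty(P_s^tf(u)-P_s^tf(0))\,ds$. Then $\Lambda_t(0)=0$, and uniformly
in $u$,
\begin{equation}\label{eq:der}
\norm{\nabla\Lambda_t}\le Ct^{-1/4},\quad\norm{\nabla^2\Lambda_t}\le Ct^{-3/4},\quad
\norm{\nabla^3\Lambda_t}\le Ct^{-3/2},\quad\norm{\partial_t\nabla\Lambda_t}\le Ct^{-5/4}.
\end{equation}
Since $\mathcal L_tP_s^tf=\partial_sP_s^tf$,
\begin{equation}\label{eq:poisson}
\mathcal L_t\Lambda_t(u)=\E_Zf(\sqrt tZ)-P_t^tf(u)
=\E_Zf(\sqrt tZ)-f(u)+O\big(\sqrt t\,(1+\norm u^{1/2})\big).
\end{equation}

Write the step in \eqref{eq:rec} as $-\eta_k(V_k\xi_k+\tilde\zeta_k)$, where
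$\tilde\zeta_k=H\Delta_{k-1}+r_k+\zeta_k$ has second moment at most $C(t_k+\eps)$. Expand
$\Lambda_{t_k}$ to second order in $V_k\xi_k$ and to first order in $\tilde\zeta_k$. With all
derivatives taken at $\Delta_{k-1}$,
\begin{equation}\label{eq:taylor}
\frac{\Lambda_{t_k}(\Delta_k)-\Lambda_{t_k}(\Delta_{k-1})}{\eta_k}
=\mathcal L_{t_k}\Lambda_{t_k}(\Delta_{k-1})+N_k+\mathrm{err}_k ,
\end{equation}
where
\begin{align*}
N_k&=-\nabla\Lambda_{t_k}^\top(V_k\xi_k+\zeta_k)
+\tfrac12\mathrm{tr}\big(\nabla^2\Lambda_{t_k}(\eta_kV_k^2\xi_k\xi_k^\top-t_k\Sigma)\big),\\
|\mathrm{err}_k|&\le C\Big(t_k^{-1/4}\norm{r_k}
+t_k^{1/4}\norm{\tilde\zeta_k}\big(\norm{V_k\xi_k}+\norm{\tilde\zeta_k}\big)
+t_k^{1/2}\norm{V_k\xi_k}^3\Big).
\end{align*}
By \eqref{eq:bounds}, $\E|\mathrm{err}_k|\le C(\sqrt{t_k}+\sqrt\eps)$, whose average over $k$
is $O(h+\sqrt\eps)$. The $N_k$ are martingale differences with $\E N_k^2\le Ct_k^{-1/2}$, so
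their average has $L^2$ norm $O((nh)^{-1/2})$.

Finally, \eqref{eq:der} and $|t_{k+1}-t_k|\le t_k/k$ give
\[
\big|\Lambda_{t_{k+1}}(u)/\eta_{k+1}-\Lambda_{t_k}(u)/\eta_k\big|
\le Ct_k^{-5/4}\norm u/k .
\]
Summation by parts shows that the average of the left side of \eqref{eq:taylor} has $L^1$
norm at most
\[
\frac Cn\Big(t_n^{-3/4}+\sum_{k\le n}t_k^{-3/4}/k\Big)\le\frac C{nh^{3/2}}\le\frac C{\sqrt{nh}}.
\]
Averaging \eqref{eq:taylor} and using \eqref{eq:poisson} proves the lemma.
\end{proof}

\textbf{Conclusion.} For each coordinate $j$ define
\[
\tilde\psi_j(u)=\inf_{\norm{u'}\le\norm{\tc}/2}
\big\{\psi_j(u')+C_1\sqrt{\eps\norm{u-u'}}\big\}.
\]
This function is $1/2$-H\"older with constant $C_1\sqrt\eps$. For a large constant $C_1$,
Lemma~\ref{lm:inc} gives $|\tilde\psi_j-\psi_j|\le C\eps$ on the ball
$\norm u\le\norm{\tc}/2$. Outside the ball both functions are $O(\norm u^2)$. So
$\tilde\psi=\psi+O(\eps+\norm u^2)$ everywhere. Applying Lemma~\ref{lm:erg} to each
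$\tilde\psi_j/(C_1\sqrt\eps)$ yields
\begin{align*}
\frac\lambda n\sum_{k=1}^n\psi(\Delta_{k-1})
&=\bias_n(\tau)+O_P\Big(\eps+h^2+n^{-1/2}\sqrt{\eps/h}\Big)\\
&=\bias_n(\tau)+O_P(\eps)+o_P(n^{-1/2}).
\end{align*}
Now divide \eqref{eq:rec} by $\eta_k$ and average over $k$. By summation by parts and
\eqref{eq:bounds}, the average of $(\Delta_{k-1}-\Delta_k)/\eta_k$ is $O_P(n^{a/2-1})$. The
average of the $\zeta_k$ is $O_P(\sqrt{(h^2+\eps)/n})$. Both are $o_P(n^{-1/2})$. Also
$n^{-1}\sum_k\Delta_{k-1}=\bt_n-\ts+O_P(1/n)$. Substituting \eqref{eq:lin} gives the
expansion. All bounds are uniform on $\mathcal E$, and $P(\mathcal E)\to1$. \qed

\subsection{Proof of Theorem~\ref{th:exp}, Part 2}\label{ap:clt}
Expectations are now over $\Dc$. Redefine $\ts=\tc$ outside $\mathcal E$, which does not
affect the limit. Let $\mathcal B_n$ be the ball of radius $C\sqrt\eps+h$ around $\tc$, with
$C$ so large that it contains all points within $h$ of $\ts$.

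Fix temperatures $\tau_j$ and vectors $v_j$, $j\le J$. Let $U_j=\sqrt{\tau_j(k/n)^{-a}}\,Z$,
where $k$ is uniform on $\{1,\dots,n\}$. These vectors have bounded second moments. They
converge in law to $\sqrt{\tau_js^{-a}}\,Z$ with $s$ uniform on $(0,1)$. Put
$I_u=\chi_{\theta+u}-\chi_\theta$, and let $X_i(\theta)$ be
\[
\lambda(mh)^{-1/2}w_i\sum_{j}v_j^\top x_i\;\E_{U_j}I_{hU_j}(x_i)
\]
minus its mean at fixed $\theta$. With $T(\theta)=\sum_iX_i(\theta)$, we have
$T(\ts)=\sqrt{m/h}\,\sum_jv_j^\top\bias_n(\tau_j)$. By the Cram\'er--Wold device it suffices
to prove
\[
T(\ts)\overset d\to N(0,\varsigma^2),\qquad
\varsigma^2=\sum_{j,j'}\Gamma(\tau_j,\tau_{j'})\,v_j^\top\Omega v_{j'} .
\]

\textbf{Step 1: moments at a fixed point.} As $\theta\to\tc$ and $u\to0$,
\begin{equation}\label{eq:wedge}
\E_z\big[xx^\top|I_u|\big]=\mathcal J_z(u)+o(\norm u),\qquad
\mathcal J_z(u)=\frac1{\norm{\tc}}\int_{x\perp\tc}xx^\top|x^\top u|\,\rho_z(x)\,dx .
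\end{equation}
Indeed, write $x=x_\perp+t\tc/\norm{\tc}$. For fixed $x_\perp$, the function $I_u$ is nonzero
on an interval of $t$ that shrinks to $0$ and has length
$|x_\perp^\top u|/\norm{\tc}+o(\norm u\norm{x_\perp})$. Dominated convergence gives
\eqref{eq:wedge}.

Differences of indicators satisfy $2I_uI_{u'}=|I_u|+|I_{u'}|-|I_u-I_{u'}|$. Therefore
\[
h^{-1}\E_z\big[xx^\top I_{hu}I_{hu'}\big]\to
\tfrac12\big(\mathcal J_z(u)+\mathcal J_z(u')-\mathcal J_z(u-u')\big),
\]
uniformly for $\theta\in\mathcal B_n$ and bounded $u,u'$. The left side has norm at most
$C\norm u$ by \eqref{eq:mom}. We may thus integrate over independent copies of $U_j$ and
$U_{j'}$, using $\E|N(0,t)|=\sqrt{2t/\pi}$. Centering changes $m\E X_i(\theta)^2$ by only
$O(h)$. Uniformly in $i$ and $\theta\in\mathcal B_n$, we obtain
\begin{equation}\label{eq:var}
m\E X_i(\theta)^2=\varsigma_{z_i}^2+o(1),\qquad
\E|X_i(\theta)|^p\le Ch(mh)^{-p/2}\quad(p=1,3),
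\end{equation}
for constants $\varsigma_z^2$ with $\sum_z\pi_z\varsigma_z^2=\varsigma^2$. The second bound
follows from Jensen's inequality and \eqref{eq:mom}.

\textbf{Step 2: rounding.} Take a cubic grid of mesh $\ell=h/\log^2m$, with a uniform random
shift independent of $\Dc$. Let $\hat\theta$ be the grid point nearest to $\ts$. By
Lemma~\ref{lm:inc}, on $\mathcal E$ and for all $u$,
\[
\norm{\nu(\hat\theta+u)-\nu(\ts+u)}\le C\big(\sqrt{\eps\ell}+\eps+\sqrt\eps\norm u\big).
\]
The last term covers the case $\norm u>\norm{\tc}/2$. Hence, on $\mathcal E$ and by
\eqref{eq:scales},
\[
|T(\hat\theta)-T(\ts)|\le C\sqrt{m/h}\,\big(\sqrt{\eps\ell}+\eps+\sqrt\eps\,h\big)\to0 .
\]

\textbf{Step 3: resampling one point.} Replace $x_i$ by an independent copy $x_i'$. Let
$\ts_i$ and $\hat\theta_i$ be the resulting versions of $\ts$ and $\hat\theta$, with the same
grid. Let $\mathcal G_i$ be the event that $\mathcal E$ holds for both samples and
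$\norm{x_i}+\norm{x_i'}\le\log m$. Then $P(\mathcal G_i^c)\le Cm^{-10}$.

On $\mathcal G_i$ the two gradient fields differ by at most $C\eps$ on $\mathcal B_n$.
Lemma~\ref{lm:field}(c) gives $\norm{\nabla F_m(\ts_i)}\le C\eps$, and then (d) gives
$\norm{\ts_i-\ts}\le C\eps$. So, given both samples in $\mathcal G_i$, the probability over
the shift that $\hat\theta\ne\hat\theta_i$ is at most $C\eps/\ell$. Both rounded points lie
within $h$ of $\ts_i$.

Let $X_i^*=\sup\{|X_i(\theta)|:\norm{\theta-\ts_i}\le h\}$. For such $\theta$, $I_u(x)\ne0$
implies $|x^\top\ts_i|\le(h+\norm u)\norm x$. A Gaussian direction is uniform and independent
of the radius, so $\E_z[\norm x\one(|x^\top\theta|\le t\norm x)]\le Ct$ for
$\theta\in\mathcal B_n$. Since $x_i$ is independent of $\ts_i$, it follows that
$\E X_i^*\le Ch(mh)^{-1/2}$. On $\mathcal G_i^c$ we use
$|X_i(\theta)|\le C(1+\norm{x_i})$ and Cauchy--Schwarz. Altogether,
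\begin{equation}\label{eq:swap}
\sum_i\E\Big[\big(|X_i(\hat\theta)|+|X_i(\hat\theta_i)|\big)
\one(\hat\theta\ne\hat\theta_i)\Big]
\le C\sqrt{mh}\,\frac\eps\ell+o(1)\le\frac{C\log^3m}{\sqrt{mh}}+o(1)\to0 .
\end{equation}

\textbf{Step 4: the limit.} Let $T=T(\hat\theta)$, $X_i=X_i(\hat\theta_i)$ and
$T_i=\sum_{i'\ne i}X_{i'}(\hat\theta_i)$. The pair $(\hat\theta_i,T_i)$ is independent of
$x_i$, so $X_i$ has conditional mean zero given it. When $\hat\theta=\hat\theta_i$ we have
$T=T_i+X_i$. By \eqref{eq:swap} and \eqref{eq:var}, uniformly for bounded $t$,
\begin{align*}
\E\big[Te^{\mathrm itT}\big]
&=\sum_i\E\big[X_ie^{\mathrm it(T_i+X_i)}\big]+o(1)\\
&=\mathrm it\sum_i\E\big[X_i^2e^{\mathrm itT_i}\big]+o(1)
=\mathrm it\,\varsigma^2\,\E e^{\mathrm itT}+o(1).
\end{align*}
The second equality uses $\sum_i\E|X_i|^3\le C(mh)^{-1/2}$. The third uses the variance limit
in \eqref{eq:var} and
$\E|e^{\mathrm itT_i}-e^{\mathrm itT}|\le2P(\hat\theta\ne\hat\theta_i)+|t|\E|X_i|$, which
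tends to $0$ uniformly in $i$. Thus the derivative of
$e^{\varsigma^2t^2/2}\E e^{\mathrm itT}$ tends to $0$ locally uniformly, and
$\E e^{\mathrm itT}\to e^{-\varsigma^2t^2/2}$. Step 2 transfers this limit to $T(\ts)$. \qed

\subsection{Proof of Theorem~\ref{th:boot}}\label{ap:boot}
\textbf{Positivity.} Since $v\ne0$, we have $\sigma>0$. The function $\phi$ is invariant
under positive scaling, so $v^\top H\tc=\nabla\phi(\tc)^\top\tc=0$. Hence $v$ is not parallel
to $\tc$. So $x\mapsto v^\top x$ does not vanish identically on the decision boundary, and
$\omega>0$.

The indicator identity in Step 1 above, integrated over the real line, gives
\[
\Gamma(\tau,\tau')=\int_\R\Xi_\tau(t)\,\Xi_{\tau'}(t)\,dt,\qquad
\Xi_\tau(t)=\int_0^1\Phi\big(ts^{a/2}/\sqrt\tau\big)\,ds-\one(t>0).
\]
For $t<0$, $\Xi_\tau(t)$ is positive and strictly increasing in $\tau$. So $v^\top Y_\tau$
has positive variance, and so does $v^\top(Y_\tau-Y_{\tau'})$ when $\tau\ne\tau'$.

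\textbf{Part 1.} The replicates have temperature $2\eta$. All averaged iterates and $\ts$
converge to $\tc$ in probability, and $\phi$ is $C^1$ there. So the delta method applies to
the difference of any two of them. The noise terms in Theorem~\ref{th:exp} are independent of
the biases. The summands $\xi_k$ and $(V_k^b-1)\xi_k$, $b\le B$, are uncorrelated, each with
covariance $\Sigma$. Note that $nh/m\to\kappa$. If $\kappa<\infty$, then jointly in $b\le B$,
\[
\sqrt n\big(\phi(\bt_n^b)-\phi(\ts)\big)\overset d\to
\sqrt{\sigma^2+\kappa\Gamma(2\eta,2\eta)\omega^2}\;Z_0+\sigma Z_b,
\]
where $Z_0,\dots,Z_B$ are independent standard normals. As $B\to\infty$, the two empirical
quantiles of $Z_1,\dots,Z_B$ tend to $\mp\Phi^{-1}(1-\alpha/2)$. This gives the formula.

If $\kappa=\infty$, all the variables $\sqrt{m/h}\,(\phi(\bt_n^b)-\phi(\ts))$ converge
jointly to the same limit $-v^\top Y_{2\eta}$. It is almost surely nonzero, so the coverage
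tends to $0$.

\textbf{Parts 2 and 3.} Subtracting two expansions gives
\begin{equation}\label{eq:diff}
\sqrt n\,H(\bt_n^b-\bt_n)=-\frac1{\sqrt n}\sum_k(V_k^b-1)\xi_k
-\sqrt n\big(\bias_n(2\eta)-\bias_n(1)\big)+O_P(\sqrt n\,\eps)+o_P(1).
\end{equation}
Given almost every stream, the first term converges to $N(0,\Sigma)$ by the conditional
multiplier CLT \cite[Lemma 2.9.5]{VW}. The other terms are $o_P(1)$ if $\kappa=0$, and also
under the hypotheses of part 3. This proves consistency in both cases. The biases of $\bt_n$
and $\bt_n'$ cancel in the same way, which gives the last claim of part 3.

Let $\eta\ne1/2$. If $0<\kappa<\infty$, then by \eqref{eq:diff} the unconditional limit of
$\sqrt n(\phi(\bt_n^b)-\phi(\bt_n))$ is normal with variance larger than $\sigma^2$. This
rules out consistency. If $\kappa=\infty$, center at $\phi(\ts)$ and scale by $\sqrt{m/h}$.
Both endpoints of $\mathcal I$ converge to $-v^\top Y_{2\eta}$. Jointly, the three targets
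converge to $0$, $-v^\top Y_1$ and $-v^\top Y_1$. Each differs from $-v^\top Y_{2\eta}$
almost surely. So $\mathcal I$ misses all three with probability tending to one, and
$\sqrt n\,|\phi(\bt_n^b)-\phi(\bt_n)|\to\infty$ in probability. \qed

\subsection{Proof of Theorem~\ref{th:floor}}\label{ap:floor}
Let $Q(\theta)=\frac12\theta^\top A\theta+Rg_m(\theta)^2$. For any $\beta\in\R^d$, let
$\mathcal M(\beta)$ be the compact set of minimizers of $Q(\theta)-\beta^\top\theta$. By
homogeneity, $\mathcal M(t\beta)=t\mathcal M(\beta)$ for $t>0$. Lemma~\ref{lm:field} applies
with $\mu=4$ to all $\beta$ and $D$, on the same event $\mathcal E$ and with the same
constants.

We choose a large $\gamma=\gamma(R)\ge1$, then a small $c_0=c_0(\gamma)\le1$, then a large
$D$, and finally a large lower bound on $m/d$. The last choice makes $\eps$ small and $m\eps$
large. Put $\ell=c_0\eps$. In Steps 1 and 2, the constants $c,C$ do not depend on $\gamma$,
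$c_0$ or $D$. In Step 3 they do not depend on $D$. No constant depends on $d$.

\textbf{Step 1: a boundary close to many points of group $0$.} Let $\mathcal S$ be the set of
unit vectors with $\theta[1]\in[1/4,1/2]$. Deleting the second coordinate maps $\mathcal S$
onto a set containing a ball of radius $1/8$ in $\R^{d-1}$. So $\mathcal S$ contains points
$\vartheta_1,\dots,\vartheta_N$ at mutual distance at least $\sqrt\eps$, with
\[
N\ge(8\sqrt\eps)^{-(d-1)}\ge e^{m\eps/8}.
\]
Let $S_j=\{x:|x[1]|\ge2,\ |x^\top\vartheta_j|\le\ell\}$, and let $P_0$ be the law with
density $\rho_0$. Since $\varphi/2\le\rho_0\le3\varphi/2$, there is $p=c\ell$ such that
$p_j:=P_0(S_j)\in[p,Cp]$ for all $j$. For $j\ne j'$, the sine of the angle between
$\vartheta_j$ and $\vartheta_{j'}$ is
$\frac12\norm{\vartheta_j-\vartheta_{j'}}\norm{\vartheta_j+\vartheta_{j'}}\ge\sqrt\eps/4$.
Bounding the bivariate normal density gives
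\[
P_0(S_j\cap S_{j'})\le C\ell^2/\sqrt\eps\le C\sqrt\eps\,p .
\]

Let $m_0\ge m/3$ be the size of group $0$, and put $\bar k=\gamma m_0p$. Let $X$ be the
largest number of points of group $0$ in any one $S_j$. Consider the likelihood ratio
\[
\mathsf L=\frac1N\sum_{j=1}^N\ \prod_{i:z_i=0}\frac{1+\gamma\one(x_i\in S_j)}{1+\gamma p_j}.
\]
The product of the $j$th and $j'$th terms has mean at most
$\exp(\gamma^2m_0P_0(S_j\cap S_{j'}))$. Hence
\[
\E\mathsf L^2\le e^{C\gamma\sqrt\eps\,\bar k}+N^{-1}e^{C\gamma\bar k}\le2e^{\bar k/128},
\]
once $c_0$ is so small that $C\gamma\bar k\le m\eps/8$, and $\eps$ is small.

Under the law with density $\mathsf L$, an index $j$ is drawn uniformly. The count in $S_j$
is then binomial with mean $m_0(1+\gamma)p_j/(1+\gamma p_j)\ge\bar k/2\ge8$. Let
$k_0=\lceil\bar k/4\rceil$. Chebyshev's inequality gives
$\E[\mathsf L\one(X\ge k_0)]\ge1/2$. By Cauchy--Schwarz,
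\[
P(X\ge k_0)\ge\tfrac18e^{-\bar k/128}.
\]
Changing one point changes $X$ by at most $1$, and the event $X\ge k$ is certified by $k$
points. For such functions of independent variables, Talagrand's inequality
\cite[Theorem 7.7.1]{AS} states that $P(X\le k-t\sqrt k)\,P(X\ge k)\le e^{-t^2/4}$. Taking
$k=k_0$ and $t=\sqrt{k_0}/2$ gives $P(X\le\bar k/8)\le8e^{-\bar k/128}$.

Let $\vartheta$ be the first $\vartheta_j$ attaining $X$. It depends only on group $0$.
Outside probability $8e^{-cm\ell}$, its set $S_j$ contains at least $c\gamma m\ell$ points of
that group.

\textbf{Step 2: the objective is not convex there.} For a function $f$, write
$\delta^2f=f(\vartheta+\ell e_1)+f(\vartheta-\ell e_1)-2f(\vartheta)$. Then
\[
\delta^2g_m=\frac1m\sum_iw_i\big(\ell|x_i[1]|-|x_i^\top\vartheta|\big)_+ .
\]
In group $0$ we have $w_i\le-1/3$. So each point found in Step 1 contributes at most
$-\ell/3$ to the sum, and the other points of group $0$ contribute at most $0$. A point of
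group $1$ contributes at most
\[
\ell\,|x_i[1]|\,\big|\chi_{\vartheta+\ell e_1}(x_i)-\chi_{\vartheta-\ell e_1}(x_i)\big| .
\]
Group $1$ is independent of $\vartheta$. By \eqref{eq:mom} and Bernstein's inequality, its
total contribution is at most $Cm\ell^2$ outside probability $e^{-m\ell}$. Therefore
$\delta^2g_m\le(C-c\gamma)\ell^2$.

On $\mathcal E$ the function $g_m$ is $C$-Lipschitz, and
$g_m(\vartheta)\ge g(\vartheta)-C\sqrt\eps\ge c$. Since $A_{11}=4$, a large choice of
$\gamma$ gives
\begin{equation}\label{eq:concave}
\delta^2Q\le4\ell^2+R\big(2g_m(\vartheta)\,\delta^2g_m+C\ell^2\big)\le-2\ell^2 .
\end{equation}
The events used so far hold together with probability at least $1-Ce^{-cc_0m\eps}$, which has
the form required by the theorem. Fix $\Dc$ in their intersection from now on.

\textbf{Step 3: two global minimizers with different DM.} Let $Q^{**}$ be the convex envelope
of $Q$. By \eqref{eq:concave}, $Q^{**}(\vartheta)\le Q(\vartheta)-\ell^2$. Choose
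$\beta_0\in\partial Q^{**}(\vartheta)$. For a continuous function with superlinear growth,
the minimizers of its convex envelope form the convex hull of its own minimizers
\cite[Section X.1.5]{HL}. So $\vartheta=\sum_j\alpha_j\theta_j$ is a finite convex
combination of points $\theta_j\in\mathcal M(\beta_0)$, and
\begin{equation}\label{eq:gap}
\sum_j\alpha_jQ(\theta_j)=Q^{**}(\vartheta)\le Q(\vartheta)-\ell^2 .
\end{equation}
Since $\mathcal M(0)=\{0\}$, we have $\beta_0\ne0$. By Lemma~\ref{lm:field}(b), the field
$\Pi=2Rg_mG_m$ satisfies
\begin{equation}\label{eq:Pi}
\norm{\Pi(\theta)-\Pi(\theta')}\le C\big(\norm{\theta-\theta'}+\eps\norm{\theta'}\big).
\end{equation}
Write $u=(u[1],u_\perp)$. Integrating \eqref{eq:Pi} along a segment gives
\begin{align*}
Q(\vartheta+u)-Q(\vartheta)-(A\vartheta+\Pi(\vartheta))^\top u
&\ge\tfrac D2\norm{u_\perp}^2-C\big(\norm u^2+\eps\norm u\big)\\
&\ge-C\big(u[1]^2+\eps|u[1]|\big)-C\eps^2/D ,
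\end{align*}
where the second line holds for large $D$ by minimizing over $u_\perp$. Take $D$ so large
that $C\eps^2/D\le\ell^2/2$. Average over $u=\theta_j-\vartheta$ with weights $\alpha_j$. The
linear term cancels, so \eqref{eq:gap} forces $|\theta_j[1]-\vartheta[1]|\ge c\eps$ for some
$j$.

Let $\theta^+$ and $\theta^-$ be any points of $\mathcal M(\beta_0)$ with the largest and the
smallest first coordinate. Since $\vartheta$ is in the convex hull of $\mathcal M(\beta_0)$,
\[
\theta^+[1]-\theta^-[1]\ge c\eps .
\]
By Lemma~\ref{lm:field}(c,d), any $\theta,\theta'\in\mathcal M(\beta_0)$ satisfy
$\norm{\theta-\theta'}\le C\eps(\norm\theta+\norm{\theta'})$. As $\norm\vartheta=1$, the set
$\mathcal M(\beta_0)$ lies within $C\eps$ of $\vartheta$. Lemma~\ref{lm:field}(c) also gives
$A\theta^\pm+\Pi(\theta^\pm)=\beta_0+O(\eps)$. With \eqref{eq:Pi}, this yields
$\norm{A(\theta^+-\theta^-)}\le C\eps$, and so
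\[
\norm{(\theta^+-\theta^-)_\perp}\le C\eps/D .
\]
By \eqref{eq:model}, $\partial_1\phi\ge c$ and $\norm{\nabla\phi}\le C$ within $C\eps$ of
$\vartheta$. For large $D$ we conclude that
\begin{equation}\label{eq:jump}
\phi(\theta^+)-\phi(\theta^-)\ge c\eps .
\end{equation}
Now fix $D$. The remaining constants may depend on $D$ and $\alpha$.

\textbf{Step 4: the lower bound of order $\eps$.} The set $\mathcal M(\beta)$ lies in the
subdifferential at $\beta$ of the convex conjugate of $Q$, which is finite everywhere. So it
is a single point for almost every $\beta$. By homogeneity, $\mathcal U$ is dense in the
sphere.

For $t\downarrow0$ choose $\beta_t^\pm=\beta_0\pm te_1+o(t)$ with unique minimizers
$\theta_t^\pm$. These minimizers are bounded, and their limit points lie in
$\mathcal M(\beta_0)$. Adding two optimality inequalities gives
\[
(\beta_t^\pm-\beta_0)^\top(\theta_t^\pm-\theta)\ge0
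\qquad\text{for all }\theta\in\mathcal M(\beta_0).
\]
So every limit point of $\theta_t^+$ has the largest first coordinate in
$\mathcal M(\beta_0)$, and every limit point of $\theta_t^-$ has the smallest. By
\eqref{eq:jump}, $\liminf_{t\downarrow0}(\phi(\theta_t^+)-\phi(\theta_t^-))\ge c\eps$.

Normalize $\beta_t^\pm$ to unit length. This gives two members of $\mathcal U$ and leaves
both DM values unchanged. For fixed $n$, the total variation distance between the two laws of
the stream tends to $0$ with $t$. Under either law, a valid interval therefore contains both
DM values with probability at least $1-2\alpha-o(1)$. Hence
$\mathrm{Len}_n\ge(1-2\alpha)c\eps$.

\textbf{Step 5: the lower bound of order $n^{-1/2}$.} By Lemma~\ref{lm:field}(c) and
\eqref{eq:mom}, $|\phi(\ts)-\phi(\tc)|\le C\sqrt\eps$. By \eqref{eq:model}, $\phi(\tc)$ is
continuous in $\beta$, and it equals $0$ at $\beta=e_2$ and $1/4$ at $\beta=e_1$.

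For any small constant $c_1$, we can join a point near $e_2$ to a point near $e_1$ by a chain
in $\mathcal U$ with at most $C\sqrt n/c_1$ steps, each of length at most $c_1/\sqrt n$.
Across some step $\beta,\beta'$ the target $\phi(\ts)$ changes by at least $cc_1/\sqrt n$.
The two covariance matrices of the positive class are at least $I$, and they differ by at most
$2\norm{\beta-\beta'}$ in Frobenius norm. So the Kullback--Leibler divergence between the
streams is at most $Cn\norm{\beta-\beta'}^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality
bounds the total variation distance by $(1-2\alpha)/2$. The argument of Step 4 then gives
$\mathrm{Len}_n\ge c/\sqrt n$.

\textbf{Step 6: the upper bound.} Let $\hat\beta$ be twice the average of $yx$ over the
stream, so that $\E\norm{\hat\beta-\beta}^2\le Cd/n$. Choose
$\hat\theta\in\mathcal M(\hat\beta)$. Lemma~\ref{lm:field}(c), applied with $\hat\beta$,
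gives $\norm{\nabla F_m(\hat\theta)}\le\norm{\hat\beta-\beta}+C\eps\norm{\hat\theta}$. Applied
with $\beta$, it gives $c\le\norm{\ts}\le C$. By Lemma~\ref{lm:field}(d) and \eqref{eq:mom},
\[
|\phi(\hat\theta)-\phi(\ts)|\le C\norm{\hat\theta-\ts}
\le C\big(\norm{\hat\beta-\beta}+\eps\big).
\]
By Markov's inequality, $\phi(\hat\theta)\pm C(\sqrt{d/n}+\eps)$ is a valid interval. Since
$\eps\asymp d\log(m/d)/m$, the theorem follows. \qed

\end{document}
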